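# The Sharp Threshold of Worst-Case Compressed Sensing for First Order Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Worst-case analysis says that first order methods can make essentially no progress on a compressed sensing (CS) problem for a number of iterations proportional to the dimension. On random problems they converge quickly. In this paper we find the exact level of conditioning at which worst-case slowness sets in. Consider matrices with $\|A^*A\|\le L$ and $\|Av\|_2\ge\|v\|_2$ for all $2k$-sparse $v$. Every $k$-sparse signal is then identifiable, and $\ell_1$ minimization is guaranteed to recover it only up to $L=3+2\sqrt2\approx5.83$. We prove that the class of all first order methods has a sharp threshold $L_*$, given by a variational formula, with $9.6<L_*<9.7$. Below $L_*$, one method recovers every signal to accuracy $\alpha$, stably in noise, from $O(\log^3N\log(1/\alpha))$ gradients and nearly linear additional work. Above $L_*$, every method needs $\Omega(k)$ gradients, even with noiseless data and unlimited computation. The least favorable signals have essentially constant amplitude on blocks. No hardness assumption is used, and the threshold is also determined when $2k$ is replaced by any larger multiple of $k$.**

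## I. First order methods for sparse recovery

### A. The recovery problem

We observe $y=Ax_o+w$, where $A\in\mathbb R^{n\times N}$, the signal $x_o$ has at most $k$ nonzero entries, and $w$ is arbitrary noise. Write

$$f(x)=\tfrac12\|Ax-y\|_2^2,\qquad H=A^*A .$$

### B. First order methods

A *first order method* evaluates $\nabla f$ at a sequence of points and then returns an estimate $\hat x$. Each point, and the estimate, may be any Borel function of the earlier gradients and of a random seed. The method knows $N$, $k$ and the parameters $L,r$ below. Iterative soft thresholding (IST) and FISTA [3] are examples. We impose no span condition and no limit on memory or computation.

### C. The class of matrices

Fix an integer $r\ge2$. Let $\mathcal C(L,r,k)$ be the class of matrices satisfying

$$\|H\|\le L,\qquad \|Av\|_2\ge\|v\|_2\ \text{ for every $rk$-sparse } v. \tag{1}$$

The first condition bounds the Lipschitz constant of $\nabla f$. The second makes $x_o$ stably identifiable, whatever the value of $L$. We ask for which $L$ a first order method can find $x_o$ quickly on the whole class.

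## II. Limits of the existing frameworks

Maleki and Baraniuk [1] considered the class defined by the first condition in (1) alone. Adapting an argument of Nesterov [2], they noted that every first order method can remain a constant relative distance from the LASSO solution for $(n-1)/2$ iterations. They therefore turned to random matrices, and showed that constant amplitude coefficients are least favorable for approximate message passing (AMP) [4]. Neither framework says which well-posed CS problems are difficult for *all* first order methods. The later lower bounds of [5] concern random designs and a fixed number of Lipschitz iterations.

On the class (1), the limit of $\ell_1$ minimization is known. Cai and Zhang [6] proved recovery when the restricted isometry constant satisfies $\delta_{rk}<\sqrt{1-1/r}$. After rescaling, this covers

$$L<L_1(r):=(\sqrt r+\sqrt{r-1})^2 .$$

The counterexamples in [6], [7] are multiples of orthogonal projections, so $L_1(r)$ is sharp on (1). See [8] for the penalized problem. These counterexamples have a one-dimensional null space, and they do not obstruct general first order methods.

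Axiotis and Sviridenko [9] gave a fast first order method that applies when $r$ is a sufficiently large multiple of $L$. For the related problem of sparse approximation, Lin, Mirrokni and Woodruff [10] showed that no sublinear power of the condition number suffices in polynomial time, assuming a small-set expansion hypothesis. These two results concern orders of growth. Our goal is the exact threshold, without assumptions.

Several of our tools are borrowed. The algorithm uses matrix multiplicative weights [11], an energy increment argument in the style of [12], and a low rank versus high rank alternative in the spirit of [13]. The hard instances come from the problem of a vector planted in a random subspace, for which low-degree lower bounds are known [14]. Conditioning on adaptive matrix-vector products, and bounding the resulting likelihood ratios, are techniques from [15], [16].

## III. Main contributions

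Let $Z\sim N(0,1)$. Let $\xi_p=(B-p)/\sqrt{p(1-p)}$, where $B$ is Bernoulli($p$) and independent of $Z$. Thus $\xi_p$ is a standardized constant amplitude coefficient.

**Definition III.1.** *A profile $\pi$ is a finite list of blocks $(m_j,p_j,\sigma_j)$ with $m_j,\sigma_j>0$, $0<p_j\le\frac12$, $\sum_j m_jp_j\le1$ and $\sum_j m_j\sigma_j^2=1$. Put $V_j(\theta)=\sigma_j(\xi_{p_j}\cos\theta+Z\sin\theta)$ and*

$$R_\pi(\theta)=\sup_{\tau\ge0}\Big\{\sum_j m_j\,\mathbb E\min(V_j(\theta)^2,\tau)-r\tau\Big\},\qquad \frac1{L_*(r)}=\sup_\pi\min_\theta R_\pi(\theta). \tag{2}$$

Block $j$ represents $m_jk$ coordinates, of which a fraction $p_j$ are nonzero. The quantity $R_\pi(\theta)$ is the fraction of energy that remains after the $rk$ largest entries are deleted.

**Theorem III.2.** *Let $1\le L<L_*(r)$. There are a constant $C=C(L,r)$ and a randomized first order method with the following property. For all $n,k$, all $N\ge2$, every $A\in\mathcal C(L,r,k)$, every $k$-sparse $x_o$, every $w$ and every given $\alpha\in(0,\frac12)$,*

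$$\|\hat x-x_o\|_2\le\alpha\|x_o\|_2+C\|w\|_2$$

*with probability at least $1-\alpha$. The method uses at most $C\log^3N\log(1/\alpha)$ gradients and $CN\log^5N\log(1/\alpha)$ further operations.*

**Theorem III.3.** *Let $L>L_*(r)$. There is $c=c(L,r)>0$ such that, for all large $k$, there are $n<N\le k/c$ and a distribution of noiseless problems, with $A\in\mathcal C(L,r,k)$ and $x_o$ $k$-sparse, on which every first order method using at most $ck$ gradients has*

$$\|\hat x-x_o\|_2^2\ge c\|x_o\|_2^2$$

*with probability at least $1-e^{-ck}$.*

The order $k$ is optimal for these problems, because $N+1$ gradients reveal $H$ and $A^*y$. The worst-case number of iterations therefore jumps at $L_*$ from polylogarithmic to linear.

**Theorem III.4.** *For an absolute constant $C$ we have $L_1(r)\le L_*(r)\le Cr$. Moreover,*

$$9.6<L_*(2)<9.7 .$$

*The bound $9.7$ is obtained from a single block with $p=1/6$.*

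Formula (2) has a simple interpretation. A method can be stuck only if its error $h$ is nearly a null vector of $A$ and is uncorrelated with everything the method knows. This alone gives the case $\theta=0$, which yields the $\ell_1$ threshold. However, $h$ must also be hidden among many other null vectors with the same coordinate variances, since otherwise a spectral computation finds it. A random combination $g$ of those vectors is Gaussian. Every vector $h\cos\theta+g\sin\theta$ is then nearly null and must be compatible with (1).

## IV. Proofs of the main results

### A. Null vectors and the coefficient distribution

In this subsection and the next, each coordinate has mass $1/k$. We write $\mu(S)=\#S/k$, $\int u=k^{-1}\sum_iu_i$, $\langle u,v\rangle=\int uv$ and $\|u\|=\|u\|_2/\sqrt k$. Functions of vectors act entrywise. For a partition $\mathcal P$ of the coordinates, $\mathbb E[u|\mathcal P]$ is the vector of cell averages.

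On any finite measure space define

$$\operatorname{tail}(V)=\inf_{0\le\chi\le1,\ \int\chi\le r}\int(1-\chi)V^2=\sup_{\tau\ge0}\Big\{\int\min(V^2,\tau)-r\tau\Big\}. \tag{3}$$

Both sides are optimized by deleting mass $r$ where $V^2$ is largest. By the first expression, $\sqrt{\operatorname{tail}}$ is 1-Lipschitz in $L^2$. Since $R_\pi(\theta)$ is a tail, it is continuous in $\theta$.

**Lemma IV.1.** *If $A\in\mathcal C(L,r,k)$, then for every $v$,*

$$\big(\|v\|^2-\operatorname{tail}(v)\big)^{1/2}\le\sqrt{1-1/L}\,\|v\|+\|Hv\|/L .$$

*Proof:* Let $u$ keep the $rk$ largest entries of $v$, so that the left side is $\|u\|$. We have $\|u\|^2=\langle u,(I-H/L)v\rangle+\langle u,Hv\rangle/L$. Apply the Cauchy–Schwarz inequality to the positive semidefinite form $I-H/L$, and use $\langle u,Hu\rangle\ge\|u\|^2$. ∎

The next lemma reduces arbitrary coefficients to constant amplitudes. Its main step, Jensen's inequality in the squared coefficient, is the device used for AMP in [1].

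**Lemma IV.2.** *Let $\mathcal P$ be a partition and $S$ a set of coordinates. Suppose that $\|u\|\le1$ and that, for each cell $C$, the vector $u$ has mean zero on $C$ and is constant on $C\setminus S$. Put $v=\mathbb E[u^2|\mathcal P]$. There is $\theta$ such that, for all $\tau\ge0$,*

$$\int\mathbb E\min\{(u\cos\theta+\sqrt v\,Z\sin\theta)^2,\tau\}+(1-\|u\|^2)\sin^2\theta\le\frac1{L_*}+r\tau\mu(S).$$

*Proof:* The function $\Psi(s)=\mathbb E\min\{(\sqrt s\,a+bZ)^2,\tau\}$ is concave on $s\ge0$. This is clear if $b=0$. Otherwise the square is distributed as $b^2\chi^2_{1+2J}$, where $J$ is Poisson with mean proportional to $s$. The sequence $j\mapsto\mathbb E\min(b^2\chi^2_{1+2j},\tau)$ is concave, and hence so is its Poisson mixture.

Let $X$ be a uniformly chosen entry of $u$ in a cell $C$ of variance $\sigma^2>0$. Put $p=\min\{\frac12,\mu(S\cap C)/\mu(C)\}$. We claim that

$$\mathbb E\Psi(X^2)\le\mathbb E\Psi(\sigma^2\xi_p^2).$$

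If $p=\frac12$, this is Jensen's inequality. Otherwise let $x_*$ be the value of $u$ on $C\setminus S$. Since $\mathbb EX=0$, Cauchy–Schwarz gives $(1-p)^2x_*^2\le p(\sigma^2-(1-p)x_*^2)$, that is,

$$(1-p)x_*^2\le p\sigma^2. \tag{4}$$

Replacing $X^2$ on $S$ by its conditional mean can only increase $\mathbb E\Psi(X^2)$. The result takes two values, with the same probabilities and mean as $\sigma^2\xi_p^2$. By (4), the two values of $\sigma^2\xi_p^2$ lie between them. Concavity proves the claim.

Each cell of positive variance thus gives a block $(\mu(C),p,\sigma)$. If $e_0=1-\|u\|^2>0$, add the block $(m,m^{-2},\sqrt{e_0/m})$ with $m$ large. Then $s=\sum m_jp_j\le\mu(S)+1/m$, and the blocks $(m_j/s,p_j,\sqrt s\,\sigma_j)$ form a profile. By (2), some $\theta_m\in[0,2\pi]$ satisfies

$$\sum_jm_j\mathbb E\min(V_j(\theta_m)^2,\tau)\le1/L_*+rs\tau\quad\text{for all }\tau .$$

Let $m\to\infty$ along a subsequence with $\theta_m\to\theta$. For $\tau>0$, Fatou's lemma shows that the added block contributes at least $e_0\sin^2\theta$ in the limit. The case $\tau=0$ follows by continuity. ∎

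### B. Recovery below the threshold

We use the following regret bound [11]. Let $F_1,\dots,F_T$ be symmetric $N\times N$ matrices of norm at most $b$, possibly chosen adaptively. Let $0<\eta\le1$, and let $\Sigma_t$ be $\exp(\frac\eta b\sum_{s<t}F_s)$ normalized to have trace one. Then

$$\lambda_{\max}\Big(\sum_tF_t\Big)\le\sum_t\operatorname{tr}(F_t\Sigma_t)+b\eta T+\frac{b\log N}\eta. \tag{5}$$

**Lemma IV.3.** *Let $1\le L<L_*(r)$. There are constants $c,C>0$ and a procedure which, given $x$ and $\Delta>0$, uses at most $C\log^3N$ gradients and $CN\log^5N$ operations and returns at most $C$ unit vectors. If $A\in\mathcal C(L,r,k)$, $h=x_o-x$ satisfies $\Delta\le\|h\|\le2\Delta$, and $\|w\|\le c\Delta$, then with probability at least $1/8$ some returned vector $u$ has $|\langle u,h\rangle|\ge c\|h\|$.*

*Proof:* We choose small constants in the order $\epsilon,\eta,c$, with $1/\epsilon$ an integer. Put $b=L+2$ and $T=\lceil\eta^{-2}\log N\rceil$. The procedure is as follows.

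1. Round each entry of $x$ of size at most $\Delta/\epsilon$ toward zero to a multiple of $\eta\Delta$. Call the result $x'$, and put $z=x-x'$. The initial partition has one cell for the unrounded entries and one for each rounded value.

2. Perform $\lceil\eta^{-2}\rceil$ rounds. In each round, branch over all vectors $\tilde v$ that are constant on the current cells and take values in $\eta\mathbb Z\cap[0,\epsilon^{-2}]$. For $t=1,\dots,T$, draw $O(\log N)$ Gaussian vectors with covariance approximately proportional to $\Sigma_t$. Let $\hat\Sigma_t$ be their second moment matrix, normalized to have trace one, and set
$$\hat q_t=k\operatorname{diag}\hat\Sigma_t,\qquad\chi_t=\mathbf 1\{\hat q_t<\tilde v\},\qquad F_t=\operatorname{diag}(\chi_t)-H-\hat\Sigma_t .$$
Let $\bar\chi$ and $\bar\Sigma$ be the averages of $\chi_t$ and $\hat\Sigma_t$ over $t$. End the round by refining the partition by the level sets of $\chi'=\eta\lfloor\bar\chi/\eta\rfloor$.

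3. Return, after normalization, the nonzero vectors among the following: $\nabla f(x)$, $z$, the indicators of all cells that occurred, and one fresh sample from $N(0,k\bar\Sigma)$ for each round of each branch.

*Cost and sampling.* The numbers of cells and branches are bounded in terms of $\epsilon$ and $\eta$. The matrix $Y=\frac\eta b\sum_{s<t}F_s$ has norm $O(\log N)$. Hence a Taylor polynomial of degree $O(\log N)$ approximates $e^{Y/2}$ with relative error $\eta$ on every eigenvalue. We sample by applying this polynomial to standard Gaussian vectors. Since $Hu=\nabla f(u)-\nabla f(0)$, a product with $Y$ costs one gradient and $O(N\log^2N)$ operations. This gives the stated cost.

Put $q_t=k\operatorname{diag}\Sigma_t$. Bernstein's inequality for nonnegative Gaussian quadratic forms and a union bound show that

$$\hat q_t=(1+O(\eta))q_t\ \text{ entrywise},\qquad\operatorname{tr}(\hat\Sigma_t\Sigma_t)=(1+O(\eta))\operatorname{tr}\Sigma_t^2 \tag{6}$$

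throughout the branch specified below, with probability at least $1/2$.

*Step 1: the correct branch.* Rescale so that $\|h\|=1$. We write $o(1)$ for quantities that tend to zero as $\eta\to0$ with $\epsilon,L,r$ fixed, uniformly in everything else. We take $c\le\eta$.

We may assume that $\nabla f(x)$ and $z$ have correlation less than $c$ with $h$. The first assumption gives $\langle h,Hh\rangle=o(1)$. Off the support of $x_o$ we have $-h_iz_i\ge z_i^2$, and $|z_i|\le\eta$ everywhere. Thus $\|z\|^2\le|\langle h,z\rangle|+2\eta$, and the second assumption gives $\|z\|=o(1)$. Consequently

$$h'=\frac{x_o-x'}{\|x_o-x'\|}$$

satisfies $\|h'-h\|=o(1)$.

Let $S$ be the union of the support of $x_o$ and the unrounded coordinates. Then $\mu(S)\le1+4\epsilon^2$, and $h'$ is constant on $C\setminus S$ for every cell $C$. Let $\bar h$ be $h'$ clipped to $[-1/\epsilon,1/\epsilon]$, so that $\int|h'-\bar h|\le\epsilon$.

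Call a cell *active* if the variance of $\bar h$ on it is at least $\epsilon$. The active cells have total mass at most $1/\epsilon$. Let $v$ equal this variance on active cells and zero elsewhere. We follow the branch on which $\tilde v=\eta\lfloor v/\eta\rfloor$ in every round, and assume (6).

If $\langle h,\bar\Sigma h\rangle\ge\eta$ in some round, the sample from $N(0,k\bar\Sigma)$ has correlation at least $\sqrt\eta/4$ with $h$ with probability at least $1/4$. If $\|\mathbb E[h|\mathcal P]\|\ge\eta$ in some round, a cell indicator has correlation at least $c$, provided $c$ is small enough. It remains to show that one of these cases occurs. Suppose that neither does.

*Step 2: a Gaussian vector that is nearly null.* Along the branch, the increments of $\mathbb E[\bar h^2|\mathcal P]$ are orthogonal, and $\|\bar h^2\|\le1/\epsilon$. So in some round the increment has norm at most $\eta/\epsilon$. Fix that round, and let $\mathcal P$ be its initial partition. The vector $\chi'$ is constant on the refined cells and vanishes off the active cells. Therefore

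$$\langle\bar\chi,h'^2\rangle\ge\langle\chi',\bar h^2\rangle\ge\langle\chi',\mathbb E[\bar h^2|\mathcal P]\rangle-\eta\epsilon^{-3/2}\ge\langle\bar\chi,v\rangle-o(1).$$

Test (5) on $h'$, and use $\langle h',(H+\bar\Sigma)h'\rangle=o(1)$. This gives

$$\frac1T\sum_t\Big[\langle\chi_t,v-q_t\rangle+\operatorname{tr}(H\Sigma_t)+\operatorname{tr}(\hat\Sigma_t\Sigma_t)\Big]\le o(1).$$

By (6) and the definition of $\chi_t$, the first term equals $\int(v-q_t)_++o(1)$. Hence some $\Sigma=\Sigma_t$, with $q=q_t$, satisfies

$$\int(v-q)_++\operatorname{tr}(H\Sigma)+\operatorname{tr}\Sigma^2=o(1),\qquad\int q=1. \tag{7}$$

*Step 3: contradiction.* Put $h^\circ=\bar h-\mathbb E[\bar h|\mathcal P]$. Apply Lemma IV.2 to the restrictions of $h^\circ$ and $S$ to the active cells, and let $\theta$ be the resulting angle. Define

$$V=h'\cos\theta+g\sin\theta,\quad g\sim N(0,k\Sigma),\qquad\Lambda(\tau)=\mathbb E\int\min(V^2,\tau).$$

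By the Gaussian Poincaré inequality, every function of $g$ that is 1-Lipschitz for $\|\cdot\|$ has variance at most $\|\Sigma\|=o(1)$. This applies to $\|V\|$ and to $(\int\min(V^2,\tau))^{1/2}$. Also $\mathbb E\|V\|^2=1$ and $\mathbb E\|HV\|^2=o(1)$. Lemma IV.1 therefore gives $\operatorname{tail}(V)\ge1/L-o(1)$ with probability $1-o(1)$.

When $\|V\|^2\le2$, only $\tau\le1$ matters in (3). Restricting $\tau$ to multiples of $\epsilon$ loses at most $r\epsilon$. Thus

$$\sup_{0\le\tau\le1}\{\Lambda(\tau)-r\tau\}\ge1/L-r\epsilon-o(1). \tag{8}$$

We now bound $\Lambda(\tau)=\int\mathbb E\min\{(h'\cos\theta+\sqrt q\,Z\sin\theta)^2,\tau\}$ from above, for $\tau\le1$, by three replacements.

- Replace $h'$ by $h^\circ$. Their difference is $\mathbb E[h'|\mathcal P]$, which has norm $o(1)$, plus a vector of $L^1$ norm at most $2\epsilon$. The cost is at most $4\epsilon+o(1)$.
- Replace $q$ by $\min(q,v)$. Since $y\mapsto\min(y^2,\tau)-y^2$ is concave, the cost is at most $\sin^2\theta\int(q-v)_+=(1-\int v)\sin^2\theta+o(1)$.
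- Replace $\min(q,v)$ by $v$. The cost is $o(1)$, because $\|\sqrt v-\sqrt{\min(q,v)}\|^2\le\int(v-q)_+$.

The derivation of (4) is valid for any value of $p=\mu(S\cap C)/\mu(C)$. It shows that an inactive cell $C$ now contributes at most $(\tau+\epsilon)\mu(S\cap C)$. Lemma IV.2 bounds the active cells together with the term $(1-\int v)\sin^2\theta$. In total,

$$\Lambda(\tau)\le1/L_*+r\tau+O(\epsilon)+o(1).$$

Since $L<L_*$, this contradicts (8) when $\epsilon$, and then $\eta$, are small enough. ∎

*Proof of Theorem III.2:* The method works in stages and maintains a $k$-sparse estimate $x$, initially zero. Put $e=\|x-x_o\|$, and suppose that $e\ge C_0\|w\|$ for a large constant $C_0$. By (1), $e/2\le\|\nabla f(x)\|\le2Le$.

Grow a tree of constant depth with root $x$. At each node $\tilde x$, run Lemma IV.3 for every $\Delta=2^j\|\nabla f(x)\|$ with $|j|$ at most a suitable constant. The children of $\tilde x$ are the points $\tilde x\pm c\Delta u$, where $u$ ranges over the returned vectors.

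If the error at a node lies in $[e/(16\sqrt L),e]$, one value of $\Delta$ meets the hypotheses of the lemma. With probability at least $1/8$, some child then has squared error smaller by a factor $1-c^2/4$. Hence, with probability bounded below by a constant, the tree contains a point with error at most $e/(16\sqrt L)$. Keeping its $k$ largest entries at most doubles this error.

Keep the $k$ largest entries of every node, including the root, and select the result with the smallest value of $f$. These comparisons need only gradients, since $f(u)-f(0)=\frac12u^*(\nabla f(u)+\nabla f(0))$.

The residual $\|Ax-y\|$ never increases. In a successful stage it falls from at least $e-\|w\|$ to at most $e/8+\|w\|$, so it is halved. If $e<C_0\|w\|$ at any stage, the residual is $O(\|w\|)$ from then on. By a Chernoff bound, after $O(\log(1/\alpha))$ stages the residual is at most $\alpha\|x_o\|+O(\|w\|)$ with probability at least $1-\alpha$. Finally, $e\le\|Ax-y\|+\|w\|$ by (1). ∎

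### C. Hiding a vector in a random subspace

Let $B_i\sim$ Bernoulli($p_i$) be independent, with the $p_i$ in a fixed finite subset of $(0,\frac12]$. Let $\xi_i$ be $B_i$ standardized, and fix $M\ge1$ with $|\xi_i|\le M$. Put

$$\omega=\xi+\rho B\zeta,\qquad\zeta\sim N(0,I_N),$$

where the product is entrywise. The perturbation is needed because a method sees exact real numbers. Let $K$ be a uniformly random subspace of dimension $d=\lfloor\gamma N\rfloor$ containing $\omega$, and let $P$ be the orthogonal projection onto $K$. We realize $K$ as the span of $\omega$ and the columns of an independent $N\times(d-1)$ standard Gaussian matrix $G$.

**Lemma IV.4.** *For every $\gamma\in(0,\frac12)$ and every sufficiently small $\rho>0$ there is $c>0$ such that the following holds for large $N$. If an algorithm computes at most $cN$ adaptive products with $P$ and returns $u$, then $\|u-\omega\|_2^2\ge\frac12\|\omega\|_2^2$ with probability at least $1-e^{-cN}$.*

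*Proof:* Given $\gamma$ and $M$, we choose small constants in the order $\epsilon,q_*,\rho,c$. We may assume that the algorithm is deterministic.

*Step 1: reductions.* It suffices to prove the bound when independent $N(0,\nu^2I)$ noise is added to $\omega$, uniformly in $0<\nu\le\rho$. Indeed, by the theorems of Lusin and Tietze, the maps defining the algorithm can be replaced by continuous maps that change its run at $\nu=0$ with arbitrarily small probability. For continuous maps the output converges almost surely as $\nu\to0$. The event $\|u-\omega\|_2^2<\frac12\|\omega\|_2^2$ is open, so the bound passes to the limit. From now on $\nu>0$.

The span $W_{j-1}$ of the first $j-1$ queries and answers is invariant under $P$, and $P$ is known on it. We may therefore take the $j$th query $x_j$ to be a unit vector orthogonal to $W_{j-1}$. We count the output as one more query. Write

$$Px_j=\gamma_jx_j+\sqrt{\gamma_j(1-\gamma_j)}\,z_j,$$

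where $x_1,z_1,x_2,z_2,\dots$ are orthonormal. Then

$$u_j=\sqrt{\gamma_j}\,x_j+\sqrt{1-\gamma_j}\,z_j\in K,\qquad v_j=\sqrt{1-\gamma_j}\,x_j-\sqrt{\gamma_j}\,z_j\in K^\perp .$$

Since $\omega\in K$,

$$\omega^*x_j=\sqrt{\gamma_j}\,\omega^*u_j,\qquad\omega^*z_j=\sqrt{1-\gamma_j}\,\omega^*u_j. \tag{9}$$

Put $q_t=\sum_{j\le t}(\omega^*u_j)^2/\|\omega\|_2^2$. This is the fraction of the energy of $\omega$ that lies in $W_t$. It suffices to show that $q_t$ stays below $q_*\le\frac12$.

Let $Q$ be the law of the transcript when $K$ is uniform, with nothing planted. By rotation invariance, under $Q$ and given the past, $K\cap W_{j-1}^\perp$ is uniform in $W_{j-1}^\perp$. Thus $\gamma_j\sim\mathrm{Beta}(\frac{d-j+1}2,\frac{N-d-j+1}2)$, and $z_j$ is independently uniform on the unit sphere orthogonal to $W_{j-1}$ and $x_j$. Let $\mathbb Q$ be the product of $Q$ and the law of $B$.

Put $\tilde\omega=\sqrt N\omega/\|\omega\|_2$. Under the true law $\mathbb P$, the event

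$$\mathcal G=\Big\{\|\tilde\omega-\xi\|_2\le5\rho\sqrt N,\ \ \|\omega\|_2^2\le2N,\ \ \sum_iB_i\ge\tfrac N2\min_ip_i\Big\}$$

fails with exponentially small probability.

*Step 2: change of measure.* Let $E$ be an event determined by $B$ and the first $t$ answers. We claim that, for $q<1$,

$$\mathbb P(E\cap\mathcal G\cap\{q_t\le q\})\le C^t(1-q)^{-(N-d)/2}\,\mathbb Q(E)^{1-\epsilon}, \tag{10}$$

where $C$ may depend on $\rho$ and $\epsilon$, but not on $\nu$ or $c$.

Suppose first that $\omega$ is standard Gaussian. Then the transcript has law $Q$. Given the transcript, $\omega$ lies in $V^\perp$, where $V=\operatorname{span}(v_1,\dots,v_t)$. Its norm is $\chi_N$ distributed, and $q_t\sim\mathrm{Beta}(\frac t2,\frac{d-t}2)$. Its directions in $\operatorname{span}(u_j)$ and in $W_t^\perp$ are uniform, and these four variables are independent.

A standard Gaussian vector on $V^\perp$ has the same description, with $\chi_{N-t}$ and $\mathrm{Beta}(\frac t2,\frac{N-2t}2)$. The ratio of the two densities is

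$$\frac{\|\omega\|_2^t}{\mathbb E\chi_{N-t}^t}\cdot\frac{\mathrm B(\frac t2,\frac{N-2t}2)}{\mathrm B(\frac t2,\frac{d-t}2)}\,(1-q_t)^{-(N-t-d)/2}.$$

The ratio of beta functions is at most one. So the whole expression is at most $C^t(1-q)^{-(N-d)/2}$ when $\|\omega\|_2^2\le2N$ and $q_t\le q$.

Given $B$, the true law is obtained by reweighting by $f_B(\omega)/\phi_N(\omega)$, where $f_B$ is the conditional density of $\omega$ and $\phi_N$ is the standard Gaussian density. For a fixed transcript, $\int_{V^\perp}f_B$ is the density at zero of the Gaussian vector $(\omega^*v_j)_{j\le t}$. It is at most $(2\pi\rho^2)^{-t/2}(\det\Gamma)^{-1/2}$, where $\Gamma$ is the Gram matrix of the entrywise products $Bv_j$. Hence the left side of (10) is at most

$$C^t(1-q)^{-(N-d)/2}\,\mathbb E_{\mathbb Q}\big[\mathbf 1_E(\det\Gamma)^{-1/2}\big],$$

with the expectation restricted to the values of $B$ allowed by $\mathcal G$.

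Let $\mathcal F_j$ be the space of vectors supported on the support of $B$ and orthogonal to $W_{j-1}$ and $x_j$. Its dimension is at least a constant multiple of $N$. The distance from $Bv_j$ to the span of the earlier $Bv_i$ is at least $\sqrt{\gamma_j}\,\|P_{\mathcal F_j}z_j\|_2$. Under $Q$ and given the past, $\gamma_j$ and $\|P_{\mathcal F_j}z_j\|_2^2$ are independent beta variables with first parameters proportional to $N$. Their negative moments of any fixed order are therefore bounded. Thus $\mathbb E_Q(\det\Gamma)^{-1/(2\epsilon)}\le C^t$, and Hölder's inequality gives (10).

*Step 3: $q_t$ cannot jump.* Suppose that $q_{t-1}\le q_*$. Under $\mathbb P$, given $\omega$ and the past, $K\cap W_{t-1}^\perp$ is uniform subject to containing the projection of $\omega$. Hence $\gamma_t$ dominates a $\mathrm{Beta}(\frac{d-t}2,\frac{N-d-t+1}2)$ variable. So $\gamma_t\ge\gamma/2$ except with exponentially small probability.

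The query $x_t$ is determined by the first $t-1$ answers. By Hoeffding's inequality, the event $(\xi^*x_t)^2\ge8M^2q_*N$ has $\mathbb Q$-probability at most $2e^{-4q_*N}$. By (10), its true probability on $\mathcal G\cap\{q_{t-1}\le q_*\}$ is at most $2C^te^{-q_*N}$.

Take $5\rho\le\epsilon\sqrt{q_*}$. Outside these exceptional events, (9) gives

$$q_t\le q^*:=(1+32M^2/\gamma)\,q_* .$$

*Step 4: $q_t$ cannot lie in $[q_*,q^*]$.* Cover this range by a bounded number of intervals $[q,(1+\epsilon)q]$ with $q\in[q_*,q^*]$, and fix one. Take an $\epsilon$-net of the unit sphere of $\mathbb R^t$ of size at most $(3/\epsilon)^t$. For $\lambda$ in the net, put

$$X=\sum_j\lambda_jx_j,\qquad Y=\sum_j\lambda_jz_j .$$

These two vectors are orthonormal. Call the transcript *regular for $\lambda$* if $|\gamma_j-\gamma|\le\epsilon^2$ for all $j$, and $Y=Y'+Y''$ with $\|Y'\|_\infty\le C_\epsilon/\sqrt N$ and $\|Y''\|_2\le\epsilon$.

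We first show that irregularity has $Q$-probability at most $e^{-c_\epsilon N}$ for $t\le c_\epsilon N$, with $c_\epsilon$ and $C_\epsilon$ independent of $q_*$. The condition on $\gamma_j$ follows from concentration of beta variables. For the condition on $Y$, write $z_j=\Pi_jg_j/\|\Pi_jg_j\|_2$, where the $g_j$ are independent standard Gaussian vectors and $\Pi_j$ projects away from $x_1,z_1,\dots,x_j$. The removed coordinates of all the $g_j$ are independent standard Gaussians. Hence $\|\sum_j\lambda_j(I-\Pi_j)g_j\|_2^2$ is dominated by $\chi^2_{2t}$. Moreover,

$$\Big\|\sqrt N\,Y-\sum_j\lambda_j\Pi_jg_j\Big\|_2\le\max_j\big|\sqrt N-\|\Pi_jg_j\|_2\big| .$$

So, with the stated probability, $\sqrt N\,Y$ is within $\epsilon\sqrt N/2$ of the standard Gaussian vector $\sum_j\lambda_jg_j$. Clipping that vector at a large constant $C_\epsilon$ gives $\sqrt N\,Y'$.

Now suppose that $\mathcal G$ holds and $q_t\in[q,(1+\epsilon)q]$. Choose $\lambda$ within $\epsilon$ of the direction of $(\omega^*u_j)_{j\le t}$. By (9), either the transcript is irregular for $\lambda$, or

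$$\xi^*X\ge(\sqrt\gamma-3\epsilon)\sqrt{qN},\qquad\xi^*Y\ge(\sqrt{1-\gamma}-3\epsilon)\sqrt{qN}. \tag{11}$$

Under $\mathbb Q$, the vector $\xi$ is independent of the transcript. Fix a regular transcript and put

$$a=\sqrt{(1-\gamma)qN}\,Y',\qquad b=M^{-2}\sqrt{\gamma qN}\,X+\sqrt{(1-\gamma)qN}\,Y'' .$$

The log moment generating function $\psi_i$ of $\xi_i$ satisfies $\psi_i''(0)=1$, $\psi_i''\le M^2$ and $|\psi_i'''|\le2M^3$. Choose $q_*$ so small that $q^*\le\min(\epsilon,c_\epsilon)$ and $2M^3C_\epsilon\sqrt{q^*}\le\epsilon$. Then $\psi_i(a_i)\le(1+\epsilon)a_i^2/2$ and $|\psi_i'(a_i)-a_i|\le\epsilon|a_i|$. Since $a^*b=O(\epsilon)qN$,

$$\sum_i\psi_i(a_i+b_i)\le\sum_i\Big[\psi_i(a_i)+\psi_i'(a_i)b_i+\frac{M^2b_i^2}2\Big]\le\frac{qN}2\Big(1-\gamma+\frac\gamma{M^2}+O(\epsilon)\Big).$$

On (11) we have $\xi^*(a+b)\ge qN(1-\gamma+\gamma/M^2-O(\epsilon))$. By Chernoff's bound, the event that the transcript is irregular for $\lambda$ or (11) holds has $\mathbb Q$-probability at most

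$$2\exp\Big\{-\frac{qN}2\Big(1-\gamma+\frac\gamma{M^2}-O(\epsilon)\Big)\Big\}.$$

Take a union over the net and apply (10) at level $(1+\epsilon)q$. The factor $(1-(1+\epsilon)q)^{-(N-d)/2}$ is at most $\exp\{\frac{qN}2(1-\gamma+O(\epsilon))\}$. The terms $1-\gamma$ cancel. The implied constants depend only on $\gamma$ and $M$, so for small $\epsilon$,

$$\mathbb P\big(\mathcal G,\ q_t\in[q,(1+\epsilon)q]\big)\le C^te^{-\gamma q_*N/(4M^2)} .$$

By Step 3, the first $q_t$ above $q_*$ lies in $[q_*,q^*]$, outside exceptional events. Summing all these bounds over $t\le cN+1$, with $c$ small, proves the lemma. ∎

### D. Least favorable problems

*Proof of Theorem III.3:* Choose a profile with $R=\min_\theta R_\pi(\theta)>1/L$. By slightly decreasing the $m_j$ and rescaling the $\sigma_j$, we may assume that $\sum m_jp_j<1$. Fix $L'\in(1/R,L)$.

Use $\lfloor m_jk\rfloor$ coordinates for block $j$, and let $N$ be their total number. Coordinate $i$ inherits the parameters $p_i,\sigma_i$ of its block. Put $D=\operatorname{diag}(\sigma_i)$, $s^2=\operatorname{tr}D^2/N$ and $a_i=(p_i(1-p_i))^{-1/2}$. With the variables of Section IV-C, define

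$$x_{o,i}=\sigma_iB_i(a_i+\rho\zeta_i),\qquad\bar x_i=\sigma_ia_ip_i,$$

$$A=\sqrt{L'}\,\big(I-s^{-2}DPD\big)\big(I-DPD^{-1}\big).$$

Except with exponentially small probability, $x_o$ is $k$-sparse, $\|x_o\|_2^2=O(N)$ and $\|\omega\|_2^2\ge N/2$.

We next check (1). Fix $\epsilon>0$ and a unit vector $(\cos\theta,b)\in\mathbb R\times\mathbb R^{d-1}$, and let $v=\xi\cos\theta+Gb$. The entries of $Dv$ are independent, and on block $j$ they have the law of $V_j(\theta)$. Bernstein's inequality, with a nearly optimal $\tau$ in (2), gives

$$\|v\|_2^2/N=1+O(\epsilon),\qquad\|Dv\|_2^2/k=1+O(\epsilon),\qquad\operatorname{tail}(Dv)\ge R-O(\epsilon), \tag{12}$$

except with probability $e^{-c(\epsilon)N}$, where $c(\epsilon)$ does not depend on $\gamma$.

Choose $\gamma$ small enough for a union bound over an $\epsilon$-net of size $(3/\epsilon)^d$. The matrix $[\xi\ G]$ has norm $O(\sqrt N)$ except with exponentially small probability, so (12) extends to all unit vectors. For small $\rho$ it remains true with $\omega$ in place of $\xi$.

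Let $\Pi$ be the orthogonal projection onto $DK$. The first two estimates in (12) give $\|s^{-2}PD^2P-P\|=O(\epsilon)$. Since $DPD$ has range $DK$ and the same nonzero eigenvalues as $PD^2P$, we get $\|s^{-2}DPD-\Pi\|=O(\epsilon)$. As $(I-\Pi)DP=0$,

$$\|A-\sqrt{L'}(I-\Pi)\|=O(\epsilon).$$

The third estimate gives $\|\Pi u\|_2^2\le(1-R+O(\epsilon))\|u\|_2^2$ for every $rk$-sparse $u$. Since $L'<L$ and $L'R>1$, both conditions in (1) hold for small $\epsilon$.

Finally, $x_o-\bar x=D\omega$ and $AD\omega=0$. Hence $\nabla f(x)=A^*A(x-\bar x)$, where $\bar x$ is deterministic. Each gradient can therefore be computed from four products with $P$. Lemma IV.4, applied to $u=D^{-1}(\hat x-\bar x)$, gives

$$\|\hat x-x_o\|_2^2\ge\tfrac12\min_j\sigma_j^2\,\|\omega\|_2^2\ge c\|x_o\|_2^2 .$$

Conditioning on the event that the instance is admissible changes probabilities by an exponentially small amount. Since $A$ vanishes on $DK$, it can be replaced by an $(N-d)\times N$ matrix with the same $H$, which leaves all gradients unchanged. ∎

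### E. The value of the threshold

*Proof of Theorem III.4:* *General $r$.* In (3) we may delete a fraction $\min(1,rp_j)$ of each block. At $\theta=0$ this leaves the fraction $(1-rp_j)_+\,p_j/(1-p_j)\le1/L_1(r)$ of the block's energy. Thus $L_*(r)\ge L_1(r)$.

For the other direction take one block with $p=1/(2r)$ and $m=1/p$. Given $B=0$, the variable $\xi_p\cos\theta+Z\sin\theta$ is Gaussian, possibly degenerate, with second moment at least $p$. Hence, for an absolute $c>0$, its square exceeds $cp$ with unconditional probability at least $2/3$. Deleting half of the mass leaves energy at least $cp/6$. Thus $L_*(r)\le Cr$.

For $r=2$ we use an elementary test. Suppose that $F(x)-x^2$ is concave on $[a,b]$, that $F(a),F(b)\ge0$, and that

$$\sqrt{F(a)}+\sqrt{F(b)}\ge b-a. \tag{13}$$

Then $F\ge0$ on $[a,b]$. Indeed, $F$ is at least its chord minus $(x-a)(b-x)$, and this is nonnegative under (13). Below, $\phi$ and $\Phi$ are the standard normal density and distribution function.

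*The bound $L_*(2)>9.6$.* Take $\tan\theta=0.3$. For a block with parameter $p$, put $q=p/(1-p)$, $\beta=\Phi^{-1}(1-q)$ and $I=\phi(\beta)$. Delete the event $\{B=1\}\cup\{Z<-\beta\}$, which has probability $2p$. The remaining fraction of the energy is $U(q)/(1.09(1+q))$, where

$$U(q)=q(1-q)-0.6\sqrt q\,I+0.09(1-q-\beta I).$$

It suffices to show that $U(q)\le0.1135(1+q)$, since $1.09/0.1135>9.6$.

We have $I'=\beta$ and $I''=-1/I$ as functions of $q$. For $q\ge\frac12$, concavity gives $I\ge0.79(1-q)$, and $1-q-\beta I\le\frac12$. So $U(q)\le(1-q)(q-0.33)+0.045<0.16$, which is enough.

For $q<\frac12$, differentiation and the inequality of arithmetic and geometric means give

$$(U+q^2)''\ge0.18\,\beta/I-0.6(\beta-1)/\sqrt q .$$

This is nonnegative for $\beta\le1$. For $\beta>1$, the Mills bound $q\ge\beta I/(1+\beta^2)$ gives $(\beta-1)^2I^2/(\beta^2q)\le(\beta-1)\phi(\beta)<0.09$, so it is again nonnegative. The test therefore applies to $F=0.1135(1+q)-U$. Table I verifies (13) on consecutive intervals.

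**TABLE I.** Upper bounds on $U$.

| $q$ | 0 | 0.1 | 0.2 | 0.25 | 0.3 | 0.5 |
|---|---|---|---|---|---|---|
| $U(q)\le$ | 0.09 | 0.1175 | 0.1357 | 0.1404 | 0.1424 | 0.1258 |

*The bound $L_*(2)<9.7$.* Take the single block $(6,\frac16,6^{-1/2})$. By symmetry it suffices to consider $0\le\theta\le\pi/2$. By (3), $R_\pi$ is an infimum of quadratic forms in $(\cos\theta,\sin\theta)$ with eigenvalues in $[0,1]$. Each has second derivative at most 2 in $\theta$, so $R_\pi(\theta)-\theta^2$ is concave.

Taking $\tau=u^2/6$ in (2) gives

$$R_\pi(\theta)\ge\tfrac23u^2-\tfrac56J(\cos\theta/\sqrt5)-\tfrac16J(\sqrt5\cos\theta), \tag{14}$$

where $J(a)=\mathbb E(u^2-(a+Z\sin\theta)^2)_+$. For $s=\sin\theta>0$,

$$J(a)=(u^2-a^2-s^2)\Big[\Phi\big(\tfrac{u-a}s\big)-\Phi\big(\tfrac{-u-a}s\big)\Big]+s(u+a)\phi\big(\tfrac{u-a}s\big)+s(u-a)\phi\big(\tfrac{u+a}s\big).$$

Table II verifies (13) for $F=R_\pi-0.1031$ on consecutive intervals. Hence $L_*(2)\le1/0.1031<9.7$. ∎

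**TABLE II.** Lower bounds on $R_\pi$ from (14).

| $\theta$ | 0 | 0.2 | 0.25 | 0.3 | 0.35 | 0.5 | 0.8 | 1.2 | $\pi/2$ |
|---|---|---|---|---|---|---|---|---|---|
| $u$ | $1/\sqrt5$ | 0.61 | 0.64 | 0.68 | 0.71 | 0.8 | 0.9 | 1 | 1 |
| $R_\pi\ge$ | 0.1333 | 0.1059 | 0.1039 | 0.1038 | 0.1056 | 0.121 | 0.162 | 0.181 | 0.182 |

## V. Conclusion

We determined the conditioning at which worst-case sparse recovery becomes slow for the class of all first order methods. For $r=2$ the threshold lies well beyond that of $\ell_1$ minimization. The least favorable problems hide a signal of essentially constant amplitude on blocks in a random null space of proportional dimension.

Several questions are not settled here. The constant in Theorem III.2 is very large because of the branching, so the method is not practical as it stands. We do not treat $L=L_*$. For $r=2$ a single block is optimal to within about one percent, but we have not shown that it is exactly optimal. Finally, (1) bounds the full operator norm, as in [1], and this forces $n\ge N/L$. The theorems do not give the threshold when the upper bound is imposed only on sparse vectors.
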